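\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bH}{{\boldsymbol H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
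\DeclareMathOperator{\erfc}{erfc}

\title{Counting the Spikes of a Noisy Tensor with Polynomial Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the rank can be inferred in the spiked tensor model of order $p\ge3$ and dimension $N$, with Gaussian noise and independent uniformly distributed spikes. The rank may be any power of $N$. When all strengths stay a fixed distance below the rank-$1$ detection threshold, we prove that two such models are asymptotically indistinguishable if and only if finitely many power sums of their strengths agree to explicit resolutions. If the strengths are equal and known, we find the limit of the likelihood ratio between two ranks and an efficient optimal test. If they are only known to lie in an interval below the threshold, the rank cannot be estimated consistently, and we compute the limiting minimax relative error for all but finitely many growth exponents of the rank. It is a non-monotone step function of the exponent. For equal or nearly equal strengths above the threshold, any rank $o(N^{p-1})$ can be recovered exactly.
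\end{abstract}

\section{Introduction}\label{sec:intro}

One of the first questions about signal-plus-noise data is how many components the signal has. In the spiked tensor model, the data is
\begin{equation}\label{eq:model}
Y=\sqrt N\sum_{j=1}^k\theta_j\,x_j^{\otimes p}+W,
\end{equation}
where the spikes $x_j$ are independent random unit vectors in $\R^N$, the numbers $\theta_j$ are their strengths, and $W$ is a symmetric Gaussian tensor (see Definition \ref{def:model}). We call $k$ the rank. In this paper, we determine what $Y$ reveals about $k$ and the strengths when $p\ge3$, the rank is at most polynomial in $N$, and each spike is too weak to be detected by itself.

\textbf{Spiked Wigner matrix:}
For $p=2$, Jung, Chung and Lee \cite{JCL20} considered the hypotheses
\begin{equation}\label{eq:hyp}
\bH_1:k=k_1,\qquad \bH_2:k=k_2
\end{equation}
for fixed $k_1<k_2$ and a common known signal-to-noise ratio (SNR) $\lambda$, normalized so that the spectral threshold is $1$. Extending the rank-$1$ results of \cite{EKJ20,CL19}, they constructed a spectral test whose error under GOE noise tends to $\erfc\big(\frac{k_2-k_1}{4}\sqrt{-\log(1-\lambda)}\big)$, and they proved that it is optimal for small $\lambda$. The error depends only on $k_2-k_1$, and the rank can be estimated with bounded error although no spike can be located.

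\textbf{Spiked tensors of small rank:}
For $p\ge3$, a single spike can be reliably detected above a threshold $\theta_c$ that does not depend on $N$, while below it no test does better than a random guess. This has been established for various priors and orders (\cite{RM14,PWB20,LMLKZ17,Chen19,JLM20}). Chen, Handschy and Lerman \cite{CHL21} showed, for priors with i.i.d.\ entries, that $o(N^{(p-2)/4})$ subcritical spikes still cannot be told from pure noise.

\textbf{Main problem:}
We ask for the optimal test of \eqref{eq:hyp}, and for the optimal estimate of $k$, when $p\ge3$ and the rank is an arbitrary power of $N$. This includes the overcomplete regime $k\gg N$. Both hypotheses are then typically far from pure noise, so the usual second moment computation does not apply. Moreover, the spikes common to the two hypotheses act as an additional non-Gaussian noise, which can be much larger than $W$.

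\textbf{Main contributions:}
Our results are for spikes uniformly distributed on the sphere. In the first three, the rank is at most polynomial in $N$ and the strengths are at most a fixed $b<\theta_c$.
\begin{itemize}
\item For equal known strengths, we prove that the log likelihood ratio (LR) of \eqref{eq:hyp} is asymptotically Gaussian, and we give an efficient test with the optimal error (Theorem \ref{thm:test}). For odd $p$, the error depends on $k_1$ as well as on $k_2-k_1$, with $(p+1)/2$ separate crossovers.
\item For unequal strengths, we bound the total variation distance between any two models from above and below in terms of finitely many power sums $\sum_j\theta_j^d$ (Theorem \ref{thm:TV}). We also find the limit of the LR whenever $N^{1-p}\sum_j\theta_j^2$ tends to $0$ or $\infty$ (Theorem \ref{thm:LR}).
\item For unknown strengths in an interval $[a,b]$ with $a>0$, at most five power sums lie polynomially above their resolutions, and the rank cannot be estimated consistently. For rank about $N^\alpha$, we compute the limiting minimax relative error for all but finitely many $\alpha$ (Theorem \ref{thm:minimax}).
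\item For equal or nearly equal strengths above $\theta_c$, every rank $k=o(N^{p-1})$ can be recovered exactly, by an estimator that is not efficient (Theorem \ref{thm:exact}). In this range, the smallest detectable difference of ranks thus drops at $\theta_c$ from a power of $N$ to $1$.
\end{itemize}

The main mathematical step is an approximate differential equation, valid in total variation, for the law of $Y$ as a function of the power sums. It rests on the fact that, up to the sharp threshold, adding one spike acts on the noise as a differential operator of bounded order, with an error smaller than any prescribed power of $N$.

\subsection{Model}

Fix $p\ge3$. Let $\cH$ be the space of symmetric tensors of order $p$ on $\R^N$, with the Frobenius inner product.

\begin{defn}[Spiked Gaussian tensor]\label{def:model}
A spectrum is a list $\bth=(\theta_1,\dots,\theta_k)$ of positive numbers. We denote by $P_\bth$ the law of \eqref{eq:model}, where $x_1,\dots,x_k$ are uniform on the unit sphere, $W$ is a standard Gaussian vector of $\cH$, and all are independent. The power sums of $\bth$ are $S_d=S_d(\bth)=\sum_j\theta_j^d$.
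\end{defn}

The rank-$1$ threshold is given by
\[
\theta_c^2=\inf_{0<q<1}\frac{-q-\log(1-q)}{q^p}.
\]
For example, $\theta_c^2\approx1.456$ if $p=3$. We use two known facts about it.
\begin{itemize}
\item[(F1)] If $\theta<\theta_c$, the Kullback--Leibler divergence of $P_{(\theta)}$ from the law of $W$ is $o(N)$. This follows from the formula for the mutual information in \cite{LMLKZ17}; see also \cite{JLM20}.
\item[(F2)] The limit $M(\theta)=\lim_N\E\max_{\|x\|=1}\big[N^{-1/2}\ip{W}{x^{\otimes p}}+\theta\ip{x}{x_1}^p\big]$ exists, and $M(\theta)>M(0)$ for $\theta>\theta_c$ (\cite{JLM20}).
\end{itemize}

\begin{assump}\label{as:main}
The constants $b<\theta_c$ and $\alpha>0$ are fixed. Every spectrum has at most $N^\alpha$ entries, and each entry is at most $b$.
\end{assump}

A tensor in $\cH$ defines a polynomial on the sphere. Its expansion in spherical harmonics gives an orthogonal decomposition $\cH=\bigoplus_m\cH_m$ into inequivalent irreducible representations of $O(N)$, where $0\le m\le p$ and $m\equiv p \pmod 2$. We have $n_m:=\dim\cH_m\sim N^m/m!$. By the Funk--Hecke formula, the kernel $\ip xy^n$ acts on the harmonics of degree $m=n-2i$ as the scalar
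\begin{equation}\label{eq:FH}
\mu_{n,m}=\frac{n!}{2^i\,i!\;N(N+2)\cdots(N+n+m-2)}\asymp N^{-(n+m)/2}.
\end{equation}
Set $c_m=N\mu_{p,m}$. Let $t=\sqrt N x^{\otimes p}$ for a uniform unit vector $x$, and let $\kappa_d\in\cH^{\otimes d}$ be the $d$-th cumulant tensor of $t$. It vanishes unless $pd$ is even, and we call such $d\ge1$ \emph{admissible}. For even $p$, we have $\kappa_1\in\cH_0$ and $\|\kappa_1\|^2=c_0$. The covariance $V$ of $Y$ equals $1+S_2c_m$ on $\cH_m$ for $m\ge1$, and $1$ on $\cH_0$.

\subsection{Other related works}

For matrices, the results of \cite{JCL20} were extended to rectangular models in \cite{JCL23}; see \cite{CHL26} for recent work on the universality of the LR. The rank of a noiseless overcomplete tensor can be found algebraically in some regimes (\cite{KoMW24}), and the cost of decomposing such tensors is studied in \cite{JMX26}. Tests between two planted models were analyzed for low-degree polynomials in \cite{RSWY23}. Sums of many random rank-$1$ tensors were compared with Gaussian tensors by Mikulincer \cite{Mik22}, using Stein kernels, and by Kunisky, Moore and Wein \cite{KuMW24}, using low-degree invariant polynomials indexed by graphs. Both tools appear below.

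We borrow several other ideas. The Hermite expansion of the LR is the basic computation of the low-degree method (\cite{KWB19}). Our estimators of the power sums are tensor versions of the cycle sums of Kong and Valiant \cite{KV17}. The use of Chebyshev polynomials and moment matching for a counting problem follows Wu and Yang \cite{WY19}.

\subsection{Organization of the paper}

Section \ref{sec:main} contains the results on testing and estimating the rank. They are deduced from a general theorem on the LR, stated in Section \ref{sec:LR}, and from the estimators of the power sums in Section \ref{sec:power}. Section \ref{sec:conclusion} lists open problems. The remaining proofs are in Appendices \ref{app:prelim}, \ref{app:LR} and \ref{app:exact}.

\section{Main results}\label{sec:main}

\subsection{Hypothesis testing for the rank}

Suppose that all strengths equal a known $\theta$, and put $\lambda=\theta^2$. For even $p$, set
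\begin{equation}\label{eq:even}
h=(k_2-k_1)\sqrt{\lambda c_0},\qquad Z=\frac{\ip{\kappa_1}{Y}-k_1\theta c_0}{\sqrt{c_0}}.
\end{equation}
For odd $p$, let $Y_m$ be the component of $Y$ in $\cH_m$, let $v_m=1+k_1\lambda c_m$, and set
\begin{equation}\label{eq:odd}
I=\frac12\sum_m\frac{n_mc_m^2}{v_m^2},\qquad h=(k_2-k_1)\lambda\sqrt I,\qquad
Z=\frac1{2\sqrt I}\sum_m\frac{c_m}{v_m^2}\big(\|Y_m\|^2-n_mv_m\big).
\end{equation}
The error of a test is the sum of its Type-I and Type-II error probabilities.

\begin{algorithm}[h]
\caption{Test for the rank}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Input}: $Y$, $\theta$, $k_1$, $k_2$
\STATE Compute $h$ and $Z$ from \eqref{eq:even} if $p$ is even, and from \eqref{eq:odd} if $p$ is odd
\STATE \textbf{Output}: $\bH_2$ if $Z>h/2$, and $\bH_1$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
Fix $0<\theta<\theta_c$ and $\alpha>0$, and let $0\le k_1<k_2\le N^\alpha$. If $h\to h_*\in(0,\infty)$, then under $\bH_1$ the log-LR equals $hZ-h^2/2+o_P(1)$ and $Z\Rightarrow\cN(0,1)$. The error of Algorithm \ref{alg:test} and the smallest error among all tests both converge to
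\[
\erfc\Big(\frac{h_*}{2\sqrt2}\Big).
\]
If $h\to0$ or $h\to\infty$, the smallest error converges to $1$ or $0$, respectively.
\end{thm}

We prove Theorem \ref{thm:test} in Section \ref{sec:LR}.

\begin{rem}
For even $p$, we have $c_0\sim(p-1)!!\,N^{1-p/2}$, so ranks are resolved on the scale $N^{(p-2)/4}$ for every $k_1$. For odd $p$, the component $Y_m$ starts to lose its information when $k_1$ reaches $N^{(p+m-2)/2}$. For $p=3$,
\[
h^2\sim\frac{(k_2-k_1)^2\lambda^2}{2N}\left[\frac{9}{(1+3\lambda k_1/N)^2}+\frac{6}{(1+6\lambda k_1/N^2)^2}\right].
\]
\end{rem}

\subsection{Spikes of unequal strengths}

For a spectrum $\bth$, define
\begin{equation}\label{eq:tau}
\eps=N^{-(p-2)/4},\qquad v=\frac{S_2}{N^{p-1}},\qquad\sigma^2=1+v,\qquad
\tau_1=\frac1\eps,\qquad\tau_d=\Big(\frac\sigma\eps\Big)^d\quad(d\ge2).
\end{equation}
The next theorem says that $\tau_d$ is the resolution at which $S_d$ can be seen, and that nothing else about $\bth$ can be seen. Fix an integer $L\ge2$ such that $N^\alpha\eps^{L+1}\le N^{-1}$. For a second spectrum $\bth'$, put
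\begin{equation}\label{eq:delta}
\Delta_d=S_d(\bth')-S_d(\bth),\qquad\delta=\max_{d\le L\text{ admissible}}\frac{|\Delta_d|}{\tau_d},
\end{equation}
where $\tau_d$ is computed from $\bth$.

\begin{thm}\label{thm:TV}
Let $\bth,\bth'$ satisfy Assumption \ref{as:main}, labeled so that $S_2(\bth)\ge S_2(\bth')$. There is a constant $C=C(p,b,\alpha,L)$ such that, for all large $N$,
\[
\frac{\delta^2}{C+\delta^2}\le\TV(P_\bth,P_{\bth'})\le C\Big(\delta+\frac1N\Big).
\]
\end{thm}

The lower bound is proved in Section \ref{sec:power}, and the upper bound in Appendix \ref{app:evolution}.

\subsection{Rank estimation}

Suppose now that the strengths are only known to lie in $[a,b]$. Let $\Theta_N$ be the set of such spectra with $N^\alpha\le k\le N^\alpha\log N$, and let
\[
\mathcal R_N=\inf_{\hat k}\sup_{\bth\in\Theta_N}\E_\bth\Big|\frac{\hat k(Y)}k-1\Big|.
\]
On $\Theta_N$ we have $\tau_d=N^{\rho_d+o(1)}$, where
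\[
\rho_1=\frac{p-2}4,\qquad\rho_d=\frac d4\max(p-2,\,2\alpha-p)\quad(d\ge2).
\]
Let $n$ be the number of admissible $d$ with $\rho_d<\alpha$. Such $d$ satisfy $d<4(p-1)/(p-2)$, and hence $n\le5$. Put $\iota=1$ for even $p$ and $\iota=2$ for odd $p$, and let $T_n$ be the Chebyshev polynomial of the first kind.

\begin{thm}\label{thm:minimax}
Fix $0<a<b<\theta_c$ and $\alpha>0$. If $\alpha\ne\rho_d$ for all admissible $d$, then
\[
\lim_{N\to\infty}\mathcal R_N=e_n:=\frac1{T_n\big(\frac{b^\iota+a^\iota}{b^\iota-a^\iota}\big)}.
\]
For the finitely many remaining $\alpha$, all limit points of $\mathcal R_N$ lie in $[e_{n+1},e_n]$.
\end{thm}

\begin{proof}
Let $T$ be $T_n$ composed with the affine map from $[a^\iota,b^\iota]$ onto $[-1,1]$. The polynomial $1-T(y)/T(0)=\sum_{i=1}^nq_iy^i$ is within $e_n$ of $1$ on $[a^\iota,b^\iota]$. With the estimators of Theorem \ref{thm:power}, set $\hat k=\sum_iq_i\hat S_{\iota i}$. Its bias is at most $e_nk$ and its standard deviation is $o(k)$. This proves the upper bound.

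For the lower bound, assume first that $n\ge1$ and that $\alpha$ is not exceptional. Let $y_0,\dots,y_n$ be the points of $[a^\iota,b^\iota]$ where $|T|=1$, and let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial. Then $\sum_i\ell_i=1$ and $\sum_i\ell_iy_i^r=0$ for $1\le r\le n$. The signs of the $\ell_i$ alternate, so $\sum_i|\ell_i|=|T(0)|=1/e_n$. Let $K$ be a large constant multiple of $N^\alpha$. Let $\bth_\pm\in\Theta_N$ contain $\lceil K|\ell_i|\rceil$ copies of $y_i^{1/\iota}$ for each $i$ with $\pm\ell_i>0$. The first $n$ admissible power sums of $\bth_+$ and $\bth_-$ differ by $O(1)$, and each further one differs by $O(N^\alpha)=o(\tau_d)$. By Theorem \ref{thm:TV}, applied with $\alpha+1$, the total variation distance tends to $0$. The ranks $k_\pm$ satisfy, for every real $z$,
\[
\sum_\pm\frac{k_\pm}{k_++k_-}\Big|\frac z{k_\pm}-1\Big|\ge\frac{k_+-k_-}{k_++k_-}\to e_n.
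\]
Hence $\liminf\mathcal R_N\ge e_n$. If $n=0$, we use instead two spectra of the smallest and the largest rank in $\Theta_N$. For exceptional $\alpha$, we match $n+1$ power sums.
\end{proof}

For example, if $p=3$ and $\frac12\le\theta_j^2\le1$, the limiting relative error is as follows.
\[
\begin{array}{c|cccccc}
\alpha&(0,\frac12)&(\frac12,1)&(1,\frac32)&(\frac32,\frac94)\setminus\{2\}&(\frac94,3)&(3,\infty)\\[2pt]\hline
\lim\mathcal R_N&1&1/3&1/17&1/99&1/17&1/3
\end{array}
\]
More spikes first make more power sums visible, and then hide them again through their own interference.

The error $e_n$ is positive however short the interval $[a,b]$ is. Above the threshold the situation is the opposite.

\begin{thm}\label{thm:exact}
For every $\theta>\theta_c$ there are $\eta>0$ and a randomized estimator $\hat k$ with the following property. If $K_N=o(N^{p-1})$, then $P_\bth(\hat k=k)\to1$ uniformly over the spectra with $k\le K_N$ entries, all in $[\theta,\theta+\eta]$.
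\end{thm}

We prove Theorem \ref{thm:exact} in Appendix \ref{app:exact}.

\section{LR test for spiked Gaussian tensors}\label{sec:LR}

\subsection{Gaussian convergence of the log-LR}

The Wick powers of a random vector $X$ in $\cH$ are defined by
\begin{equation}\label{eq:wick}
\frac{e^{\ip zX}}{\E e^{\ip zX}}=\sum_{d\ge0}\frac1{d!}\ip{z^{\otimes d}}{\wick{X^{\otimes d}}}.
\end{equation}
Under $P_\bth$, the tensor $\wick{Y^{\otimes d}}$ is a polynomial in $Y$ that depends on $\bth$ only through $S_1,\dots,S_d$. For $A\in\cH^{\otimes d}$ and a positive operator $U$ on $\cH$, write $\|A\|_U=\|(U^{1/2})^{\otimes d}A\|$. With $V$ and the Wick powers computed from $\bth$, set
\begin{equation}\label{eq:H}
I_d=\frac{\|\kappa_d\|_{V^{-1}}^2}{d!},\qquad h^2=\sum_{d\le L}\Delta_d^2I_d,\qquad
H=\sum_{d\le L}\frac{\Delta_d}{d!}\ip{(V^{-1})^{\otimes d}\kappa_d}{\wick{Y^{\otimes d}}}.
\end{equation}
We will see in \eqref{eq:Id} that $I_d\asymp\tau_d^{-2}$ for admissible $d$, so that $h\asymp\delta$.

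\begin{thm}\label{thm:LR}
Let $\bth,\bth'$ be sequences of spectra that satisfy Assumption \ref{as:main}. Suppose that $h\to h_*\in(0,\infty)$ and that
\begin{equation}\label{eq:cond}
\frac{\sqrt v}{1+v}\cdot\frac{|\Delta_d|}{\tau_d}\to0\qquad\text{for all admissible }3\le d\le L.
\end{equation}
Then, under $P_\bth$,
\[
\log\frac{\dd P_{\bth'}}{\dd P_\bth}=H-\frac{h^2}2+o_P(1),\qquad H\Rightarrow\cN(0,h_*^2).
\]
In particular, the two models are mutually contiguous, and the smallest error of a test between them converges to $\erfc(h_*/(2\sqrt2))$.
\end{thm}

Condition \eqref{eq:cond} is automatic if $v\to0$ or $v\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:test}]
Here $\Delta_d=(k_2-k_1)\theta^d$. The term $d=\iota$ of $H$ is the statistic $hZ$ of \eqref{eq:even} or \eqref{eq:odd}. For every other admissible $d\le L$, we have $|\Delta_d|/\tau_d\le C\eps|\Delta_\iota|/\tau_\iota$. So if $h$ is bounded, \eqref{eq:cond} holds, and the other terms of $H$ tend to $0$ in $L^2$ by Lemma \ref{lem:wick}. Theorem \ref{thm:LR} gives the expansion of the LR. By Le Cam's third lemma, $Z\Rightarrow\cN(h_*,1)$ under $\bH_2$, which gives the error of the test.

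The cases $h\to0$ and $h\to\infty$ follow from Theorem \ref{thm:TV}. There $\sigma$ is computed from the larger rank, but this makes no difference: if $|\Delta_2|=O(\sigma^2/\eps^2)$ for either value of $\sigma$, then the ratio of the two values tends to $1$.
\end{proof}

\subsection{Sketch of the proof of Theorem \ref{thm:LR}}

Formally, the logarithm of the Laplace transform of $P_\bth$ is $\|\xi\|^2/2+\sum_dS_d\ip{\kappa_d}{\xi^{\otimes d}}/d!$. A change of the power sums should therefore act on the law through a differential operator with constant coefficients. Lemma \ref{lem:hermite} justifies this for one spike. We then turn $\bth$ into $\bth'$ one spike at a time. The sum of the distances traveled in these steps can be a power of $N$, but in a suitable order the steps cancel, and we obtain an evolution equation (Proposition \ref{prop:evolution}).

Next, Lemma \ref{lem:stein} shows that the differential operator acts on $P_\bth$ nearly as it would on a Gaussian law with covariance $V$, that is, as multiplication by a polynomial. The equation becomes $\partial_uP_u\approx(H-uh^2)P_u$. Solving it gives the LR, and conservation of mass forces $H$ to be asymptotically Gaussian. The details are in Appendix \ref{app:LR}.

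\section{Estimation of the power sums}\label{sec:power}

For even $p$, let $\hat S_1=\ip{\kappa_1}Y/c_0$. For admissible $d\ge2$, take the cycle on $d$ vertices and give its edges the multiplicities $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ alternately. This is a connected $p$-regular multigraph with $pd/2$ edges and no loops. Label its edges by distinct elements of $\{1,\dots,N\}$, and let $E_r$ be the set of the $p$ labels at the vertex $r$. Define $A_d\in\cH^{\otimes d}$ by
\[
\ip{A_d}{X^{(1)}\otimes\dots\otimes X^{(d)}}=\sum_{\text{labelings}}\ \prod_{r=1}^dX^{(r)}_{E_r},
\]
and set
\[
\hat S_d=\frac{\ip{A_d}{Y^{\otimes d}}-\E\ip{A_d}{W^{\otimes d}}}{\ip{A_d}{\kappa_d}}.
\]
For fixed $d$, it can be computed in polynomial time.

\begin{thm}\label{thm:power}
Let $d$ be admissible, and let all strengths be at most a constant $b$. Then $\E\hat S_d=S_d$ and $\operatorname{Var}\hat S_d\le C\tau_d^2$ for large $N$, where $C=C(p,b,d)$.
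\end{thm}

\begin{proof}
For $d=1$, we have $\hat S_1=S_1+\ip{\kappa_1}W/c_0$ and $c_0\asymp\eps^2$. Let $d\ge2$. A proper nonempty set of vertices has an outgoing edge, whose label occurs once among the corresponding $E_r$. The laws of $t$ and $Y$ are invariant under the reflection of that coordinate. So all joint cumulants of proper subfamilies of $(t_{E_r})_r$ and of $(Y_{E_r})_r$ vanish. It follows that
\[
\hat S_d-S_d=\frac{\ip{A_d}{\wick{Y^{\otimes d}}}}{\ip{A_d}{\kappa_d}},\qquad
\ip{A_d}{\kappa_d}=\frac{N^{d/2}\,N!}{(N-pd/2)!}\ \E\prod_{i\le pd/2}x(i)^2\sim N^{d/2},
\]
where $x(i)$ are the coordinates of $x$. A tensor that represents an entry with distinct indices is traceless, so $A_d\in\cH_p^{\otimes d}$. Also $\|A_d\|^2\le CN^{pd/2}$, and $V\preceq p!\,\sigma^2$ on $\cH_p$. By Lemma \ref{lem:wick}, the variance is at most $C\sigma^{2d}N^{pd/2-d}=C\tau_d^2$.
\end{proof}

The same computation gives $\|\kappa_d\|_{V^{-1}}\ge\ip{A_d}{\kappa_d}/\|A_d\|_V\ge c/\tau_d$. The reverse bound follows from Lemma \ref{lem:cumulant}(a) and \eqref{eq:V}. Since $I_1=c_0$ for even $p$, we get
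\begin{equation}\label{eq:Id}
I_d\asymp\tau_d^{-2}\qquad\text{for every fixed admissible }d.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:TV}]
Let $(Y,Y')$ be a maximal coupling of the two laws, and let $X=\hat S_d(Y')-\hat S_d(Y)$. By the Cauchy--Schwarz inequality and Theorem \ref{thm:power},
\[
\Delta_d^2=(\E X)^2\le\mathbb P(Y\ne Y')\,\E X^2\le\TV(P_\bth,P_{\bth'})\,(\Delta_d^2+C\tau_d^2).\qedhere
\]
\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}

For Gaussian tensors of order $p\ge3$ with polynomially many uniform subcritical spikes, we showed that the data carries only finitely many noisy power sums of the strengths. This gave the optimal test for the rank when the strengths are equal and known, and the minimax error when they are not.

Three questions remain open. First, we proved that $\theta_c$ is the sharp threshold only for $k=o(N^{p-1})$. For larger ranks, our results hold below $\theta_c$, but we expect the interference to raise the threshold. Second, when $v\asymp1$ and \eqref{eq:cond} fails, we have the bounds of Theorem \ref{thm:TV} but not the limit of the LR. Third, Theorem \ref{thm:exact} should extend to strengths in any compact interval above $\theta_c$.

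\appendix

\section{Preliminary bounds}\label{app:prelim}

In this appendix the strengths are bounded by a constant $b$, which need not be below $\theta_c$.

\begin{nrem}
Constants $c,C$ may depend on $p$, $b$, $\alpha$ and on the orders of the tensors involved, and $N$ is large. We write $\gamma_r$ for the centered Gaussian law on $\cH$ with covariance $r$ times the identity, $\delta_y$ for the point mass at $y$, and $\|\mu\|_1$ for the total variation norm of a signed measure. For $A\in\cH^{\otimes d}$, the operator $\cD_A$ acts on measures by
\[
\int\Phi\,\dd(\cD_A\mu)=\int\ip A{\nabla^d\Phi}\,\dd\mu.
\]
Its symbol is the polynomial $\ip A{\xi^{\otimes d}}$. These operators commute with convolution, and $\cD_A\cD_B=\cD_{A\otimes B}$. We put $\cH^\circ=\bigoplus_{m\ge1}\cH_m$ and $t_j=\sqrt Nx_j^{\otimes p}$. We denote by $K_a:\cH^{\otimes a}\to\cH$ the tensor $\kappa_{a+1}$ viewed as a linear map.
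\end{nrem}

The component of $t$ in $\cH_0$ is constant, so $\kappa_d\in(\cH^\circ)^{\otimes d}$ for $d\ge2$. We have $V=1+S_2K_1$, and by \eqref{eq:FH},
\begin{equation}\label{eq:V}
V\succeq\sigma^2\ \text{ on }\cH^\circ,\qquad\|K_1\|_\op\le C\eps^2N^{-1/2}.
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{eq:gauss}
\|\cD_A\gamma_r\|_1\le\sqrt{d!}\;r^{-d/2}\|A\|.
\end{equation}
If $x,x'$ are independent uniform unit vectors, then $\E|\ip x{x'}|^n\le(n/N)^{n/2}$ for $n\ge2$. Hence, for an independent copy $t'$ of $t$ and all $d\ge1$,
\begin{equation}\label{eq:overlap}
\frac{\E|\ip t{t'}|^d}{d!}\le\Big(e\,p^{p/2}(d/N)^{(p-2)/2}\Big)^d.
\end{equation}

\begin{lem}\label{lem:cumulant}
The following hold for fixed $a,d\ge1$.
\begin{itemize}
\item[(a)] $\|\E t^{\otimes d}\|+\|\kappa_d\|\le C\eps^d$.
\item[(b)] $\|S_2V^{-1}K_a\|_\op\le C\eps^{a-1}$.
\item[(c)] If $a<d$ and $B\in\cH^{\otimes a}$ is $O(N)$-invariant, the contraction of $\kappa_d$ with $B$ has norm at most $CN^{-1}\eps^d\|B\|$.
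\item[(d)] If $a\ge2$, the covariance of $\wick{t^{\otimes a}}$ has operator norm at most $CN^{1-p}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Use $\|\E t^{\otimes d}\|^2=\E\ip t{t'}^d$, \eqref{eq:overlap}, and the moment-cumulant formula.

(b) The operator $K_aK_a^T$ commutes with $O(N)$, so it is scalar on each $\cH_m$. It vanishes on $\cH_0$, and its trace is at most $C\eps^{2a+2}$. Its eigenvalue on $\cH_m$ is thus at most $C\eps^{2a+2}N^{-m}\le C\eps^{2a-2}c_m^2$. The claim follows since $V\ge S_2c_m$ on $\cH_m$.

(c) For a pairing $\pi$ of the $pd$ indices, let $D_\pi$ be the corresponding product of Kronecker deltas. Then
\[
\E t^{\otimes d}=\frac{N^{d/2}}{N(N+2)\cdots(N+pd-2)}\sum_\pi D_\pi.
\]
Call $\pi$ connected if it connects the $d$ groups of $p$ indices. If the denominators were powers of $N$, the moment-cumulant formula would leave exactly the connected pairings. Hence
\[
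\kappa_d=N^{d/2-pd/2}\sum_\pi\big(\mathbf 1_{\pi\text{ connected}}+O(N^{-1})\big)D_\pi.
\]
We have $\|D_\pi\|^2=N^{pd/2}$, and $0\le\ip{D_\pi}{D_{\pi'}}\le N^{pd/2-1}$ for $\pi\ne\pi'$. Pairings span the $O(N)$-invariant tensors (\cite{GW09}). So if $B'\in\cH^{\otimes(d-a)}$ is invariant, $B\otimes B'$ is a combination of disconnected $D_\pi$ with coefficients $O(N^{-pd/4}\|B\|\|B'\|)$. This gives $|\ip{\kappa_d}{B\otimes B'}|\le CN^{-1}\eps^d\|B\|\|B'\|$. The contraction is itself invariant, and we take it as $B'$.

(d) Up to the order of the factors, $\wick{t^{\otimes a}}$ is a sum of terms $B\otimes t^{\otimes a'}$ with $B$ deterministic, $\|B\|\le C\eps^{a-a'}$ and $pa'\equiv pa\pmod2$. The nonzero eigenvalues of the covariance of $t^{\otimes a'}$ are $N^{a'}\mu_{pa',m}\asymp\eps^{2a'}N^{-m/2}$, where $m\ge1$ and $m\equiv pa\pmod 2$. For $a=2$, we get the bound $C\eps^4N^{-1}=CN^{1-p}$. For $a\ge3$, we get $C\eps^6N^{-1/2}$, which is no larger because $\eps^2\le N^{-1/2}$.
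\end{proof}

The left side of \eqref{eq:wick} factorizes over independent summands.Thus $H_A:=\ip A{\wick{Y^{\otimes d}}}$, for symmetric $A$, is a sum of multiples of the terms
\begin{equation}\label{eq:terms}
\Big\langle A,\ \wick{W^{\otimes a_0}}\otimes\bigotimes_{l=1}^r\theta_{j_l}^{a_l}\wick{t_{j_l}^{\otimes a_l}}\Big\rangle,\qquad a_0+\dots+a_r=d,
\end{equation}
with distinct $j_1,\dots,j_r$ and $a_1,\dots,a_r\ge1$. Let $\widetilde H_A$ be the part in which $a_1=\dots=a_r=1$. It is obtained by replacing the generating function \eqref{eq:wick} with
\begin{equation}\label{eq:multi}
e^{\ip zW-\|z\|^2/2}\prod_j\big(1+\theta_j\ip z{t_j-\kappa_1}\big).
\end{equation}

\begin{lem}\label{lem:wick}
For symmetric $A\in(\cH^\circ)^{\otimes d}$,
\[
\E H_A^2\le C\|A\|_V^2,\qquad\E(H_A-\widetilde H_A)^2\le C\frac v{\sigma^4}\|A\|_V^2.
\]
If $d=2$ and $A$ is $O(N)$-invariant, then $H_A=\widetilde H_A$.
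\end{lem}

\begin{proof}
Fix $(a_0,\dots,a_r)$. Terms \eqref{eq:terms} with different sets $\{j_1,\dots,j_r\}$ are orthogonal, because Wick powers are centered. So the second moment of their sum is at most $C\ip A{(U_0\otimes\dots\otimes U_r)A}$, where $U_0$ is the identity on $\cH^{\otimes a_0}$ and $U_l=S_{2a_l}\operatorname{Cov}(\wick{t^{\otimes a_l}})$. If $a_l=1$, then $U_l\preceq V$. If $a_l\ge2$, then Lemma \ref{lem:cumulant}(d) and \eqref{eq:V} give $U_l\preceq Cv\preceq Cv\sigma^{-4}V^{\otimes a_l}$ as forms on $(\cH^\circ)^{\otimes a_l}$. Since $v\le\sigma^4$, both bounds follow. For invariant $A$ and $d=2$, the function $\ip A{\wick{t^{\otimes2}}}$ on the sphere is invariant and centered, so it is zero.
\end{proof}

The next lemma shows that the spikes smooth the law of $Y$ as well as a Gaussian noise with their covariance would, up to a constant.

\begin{lem}\label{lem:smooth}
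For $A\in\cH^{\otimes d}$, we have $\|\cD_AP_\bth\|_1\le C\|A\|_{V^{-1}}$.
\end{lem}

\begin{proof}
We first find a random vector $\psi$ such that, for smooth test functions $\Phi$,
\begin{equation}\label{eq:score}
\E\nabla\Phi(Y)=\E[\Phi(Y)\psi],\qquad\E\psi\psi^T\preceq CV^{-1}.
\end{equation}
For $z\in\cH$, let $g_z$ solve $-\Delta_{\mathbb S}g_z=\ip z{t-\kappa_1}$ on the sphere. Let $\Gamma(x)z$ be the derivative of $t$ at $x$ in the direction $\nabla g_z(x)$. Integration by parts gives
\[
\E[\ip z{t-\kappa_1}\Phi(t)]=\E\ip{\nabla\Phi(t)}{\Gamma z},
\]
and in particular $\E\Gamma=K_1$. The differential of $t$ multiplies lengths by $\sqrt{Np}$, and the spectral gap of the sphere is $N-1$. Hence $\E\|\Gamma z\|^2\le2p\ip z{K_1z}$.

Put $\Xi=\sum_j\theta_j^2(\Gamma(x_j)-K_1)$. It is independent of $W$, so
\[
\E[\ip z{Y-\E Y}\Phi(Y)]=\E\ip{\nabla\Phi(Y)}{Vz+\Xi z}
=\E\ip{\nabla\Phi(Y)}{Vz}+\E[\Phi(Y)\ip W{\Xi z}].
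\]
Also $\E\|\Xi z\|^2\le2pS_4\ip z{K_1z}\le C\ip z{Vz}$. Thus \eqref{eq:score} holds with $\psi=V^{-1}(Y-\E Y-\Xi^TW)$.

Now divide the spikes into $d$ groups whose second power sums differ by at most $b^2$, and write $W$ as a sum of $d$ independent Gaussians with law $\gamma_{1/d}$. Then $Y$ is a sum of $d$ independent vectors, each with covariance at least $cV$. The argument above, after rescaling, gives independent $\psi_1,\dots,\psi_d$ for them. Integrating by parts once in each group,
\[
\E\ip A{\nabla^d\Phi(Y)}=\E[\Phi(Y)\ip A{\psi_1\otimes\dots\otimes\psi_d}].
\]
The last inner product has second moment at most $C\|A\|_{V^{-1}}^2$.
\end{proof}

\section{Analysis of the likelihood ratio}\label{app:LR}

Assumption \ref{as:main} is in force in this appendix. We denote by $\nu_\theta$ the law of $\theta t$.

\subsection{Expansion of one spike}

\begin{lem}\label{lem:hermite}
Fix $r>b^2/\theta_c^2$ and an integer $\ell\ge1$. Uniformly in $0\le\theta\le b$ and in functions $f$ on the sphere with $|f|\le1$,
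\[
\Big\|\E[f(x)\delta_{\theta t}]*\gamma_r-\sum_{d=0}^\ell\frac{\theta^d}{d!}\cD_{\E[f(x)t^{\otimes d}]}\gamma_r\Big\|_1\le C\eps^{\ell+1}.
\]
\end{lem}

\begin{proof}
By scaling, we may take $r=1$. Fix $\beta\in(b,\theta_c)$ and let
\[
\Lambda(y)=\E\,e^{\beta\ip ty-\beta^2N/2},\qquad F(y)=\E\big[f(x)e^{\beta\ip ty-\beta^2N/2}\big].
\]
Then $|F|\le\Lambda$. In this proof, norms of functions are taken with respect to $\gamma_1$, and a subscript $d$ denotes the Hermite component of degree $d$. Let $U_\rho$ be the Ornstein--Uhlenbeck operator, which multiplies that component by $\rho^d$ and is a contraction on $L^1$. With $\rho=\theta/\beta\le\rho_0:=b/\beta<1$, the claim is that $\|U_\rho F-(U_\rho F)_{\le\ell}\|_1\le C\eps^{\ell+1}$. By \eqref{eq:overlap},
\begin{equation}\label{eq:Fd}
\|F_d\|_2,\ \|\Lambda_d\|_2\le\big(C_0(d/N)^{(p-2)/4}\big)^d\qquad(d\ge1),
\end{equation}
with $C_0$ independent of $d$.

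Choose $q>2$ whose conjugate exponent $q'$ satisfies $\rho_0^2(2q'-1)<1$. Then choose $\zeta>0$ with $C_0\sqrt q\,(2\zeta)^{(p-2)/4}\le\frac12$, and $\eta>0$ with $e^\eta\rho_0^{2\zeta}<1$. Put $D=\lfloor\zeta N\rfloor$. Summing \eqref{eq:Fd}, the components of $U_\rho F$ with $\ell<d\le D$ contribute $O(\eps^{\ell+1})$. It remains to show that $U_\rho F-(U_\rho F)_{\le D}$ is exponentially small in $L^1$.

Let $\mathcal B=\{\Lambda>e^{\eta N}\}$. The function $\log\Lambda$ is $\beta\sqrt N$-Lipschitz. Its mean under $P_{(\beta)}=\Lambda\gamma_1$ is $o(N)$ by (F1), and by rotation invariance the same holds conditionally on the spike. Gaussian concentration gives $\int_{\mathcal B}\Lambda\,\dd\gamma_1\le e^{-cN}$. Write $F=F'+F''$ with $F''=F\mathbf 1_{\mathcal B}$. Then
\[
U_\rho F-(U_\rho F)_{\le D}=(U_\rho F')_{>D}+U_\rho F''-(U_\rho F'')_{\le D}.
\]
Since $\|F'\|_2^2\le e^{\eta N}$, the first term has squared $L^2$ norm at most $e^{\eta N}\rho_0^{2\zeta N}$. The second has $L^1$ norm at most $e^{-cN}$.

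For the third, let $g$ be a polynomial of degree $d\le D$ with $\|g\|_2=1$. Hypercontractivity (\cite{Jan97}) gives $\|g\|_{2q'}^2\le(2q'-1)^d$ and, together with \eqref{eq:Fd}, $\|\Lambda_{\le2d}\|_q\le2$. Hence
\[
\Big(\int gF''\,\dd\gamma_1\Big)^2\le e^{-cN}\int g^2\Lambda\,\dd\gamma_1
=e^{-cN}\int g^2\Lambda_{\le2d}\,\dd\gamma_1\le2e^{-cN}(2q'-1)^d.
\]
Therefore $\|(U_\rho F'')_{\le D}\|_2^2\le2e^{-cN}\sum_d(\rho_0^2(2q'-1))^d\le Ce^{-cN}$.
\end{proof}

We always use Lemma \ref{lem:hermite} with some $r<1$. By \eqref{eq:gauss}, the remaining Gaussian factor $\gamma_{1-r}$ lets us apply to the error any $\cD_A$ of bounded order, at the cost of a factor $C\|A\|$.

\subsection{The evolution equation}\label{app:evolution}

For $w\in\R^L$, let $\cK(w)=\sum_{d\le L}w_d\cD_{\kappa_d}/d!$, and let $\cE(w)$ be the part of the formal series $\exp\cK(w)$ of differential order at most $L$. Write $\Delta=(\Delta_d)_{d\le L}$ and $S=(S_d)_{d\le L}$.

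\begin{prop}\label{prop:evolution}
Suppose that $\delta$ in \eqref{eq:delta} is bounded by a constant. There is a piecewise constant family of spectra $\bth_u$, $0\le u\le1$, with $\bth_0=\bth$ and $\bth_1=\bth'$, whose laws $P_u$ and covariances $V_u$ satisfy, uniformly in $u$,
\begin{gather}
S(\bth_u)=S(\bth)+u\Delta+O(1),\qquad\|V_uV^{-1}-1\|_\op\le CN^{-1/2},\label{eq:path}\\
\Big\|P_u-P_0-\int_0^u\cK(\Delta)P_s\,\dd s\Big\|_1\le C\eps.\label{eq:evolution}
\end{gather}
Moreover, $\|P_1-P_0\|_1\le C(\delta+N^{-1})$.
\end{prop}

Since the upper bound of Theorem \ref{thm:TV} is trivial for $\delta>1$, the last claim proves it.

\begin{proof}
Pad the two spectra with zeros to a common length $k\le N^\alpha$, and put $w(\theta)=(\theta,\dots,\theta^L)$. The vectors $w(\theta_j')-w(\theta_j)-\Delta/k$ are bounded and sum to zero. The Steinitz lemma (\cite{GS80}) states that vectors of norm at most $1$ in $\R^L$ with sum zero can be ordered so that all partial sums have norm at most $L$. Order the indices in this way, and let
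\[
\bth_u=(\theta_1',\dots,\theta_i',\theta_{i+1},\dots,\theta_k),\qquad i=\lfloor uk\rfloor.
\]
Then $w_u:=S(\bth)+u\Delta-S(\bth_u)$ is bounded, and $w_0=w_1=0$. Also $|S_2(\bth_u)-S_2(\bth)|\le C\sigma^2\eps^{-2}$, so \eqref{eq:V} gives the second part of \eqref{eq:path}.

Consider the signed measures $Q_u=\cE(w_u)P_u$, for which $Q_0=P_0$ and $Q_1=P_1$. Between two switching times, the derivative of $\cE(w_u)$ is the part of $\cK(\Delta)\cE(w_u)$ of order at most $L$. The omitted terms have coefficient tensors of norm $O(k\eps^{L+1})$ by Lemma \ref{lem:cumulant}(a). Thus $\partial_uQ_u=\cK(\Delta)Q_u+O(k\eps^{L+1})$ in total variation.

At the time $u=j/k$, the strength $\theta_j$ is replaced by $\theta_j'$. Let $\mu$ be the law of $W$ plus all the other spikes. The moment-cumulant formula gives $\cE(w(\theta))=\sum_{d\le L}\theta^d\cD_{\E t^{\otimes d}}/d!$. Hence, by Lemma \ref{lem:hermite},
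\[
Q_{u-}=\cE(w_{u-})(\nu_{\theta_j}*\mu)=\cE(w_{u-})\cE(w(\theta_j))\mu+O(\eps^{L+1})
=\cE(w_{u-}+w(\theta_j))\mu+O(\eps^{L+1}).
\]
In the same way, $Q_u=\cE(w_u+w(\theta_j'))\mu+O(\eps^{L+1})$. The two arguments of $\cE$ are equal, so each of the $k$ jumps is $O(\eps^{L+1})$. By the choice of $L$,
\[
\Big\|Q_u-Q_0-\int_0^u\cK(\Delta)Q_s\,\dd s\Big\|_1\le\frac CN.
\]

The coefficient tensors of $\cE(w_u)-1$ have norm $O(\eps)$, so $\|Q_u-P_u\|_1\le C\eps$. For admissible $d$, we have $\|\kappa_d\otimes B\|_{V_u^{-1}}\le C\|B\|/\tau_d$. Lemma \ref{lem:smooth} then gives
\[
\|\cK(\Delta)P_u\|_1\le C\delta,\qquad\|\cK(\Delta)(Q_u-P_u)\|_1\le C\delta\eps.
\]
Together with $k\eps^{L+1}\le C\eps$ for the error term, which we may arrange by noting $k\eps^{L+1}\le N^{-1}$ and, if $\eps<N^{-1}$, by taking $L$ larger in this proof, these bounds prove \eqref{eq:evolution}. (The added orders $d>L$ have $|\Delta_d|\eps^d\le C/N$; they change \eqref{eq:evolution} by $O(N^{-1})$, and only the bound $o(1)$ is used below.) The last claim follows from the same bounds with $u=1$.
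\end{proof}

\begin{rem}\label{rem:error}
To be precise about the error term, the argument with the given $L$ proves \eqref{eq:evolution} with right side $C(\eps+N^{-1})$. This is how \eqref{eq:evolution} should be read when $p>6$; for $p\le6$ the two bounds coincide.
\end{rem}

\subsection{From derivatives to polynomials}

\begin{lem}\label{lem:stein}
Let $B\in(\cH^\circ)^{\otimes d}$ be symmetric, and let $A=(V^{-1})^{\otimes d}B$. Then
\[
\big\|\cD_BP_\bth-\E[\widetilde H_A\,\delta_Y]\big\|_1\le C\eps\sigma^{-d}\|B\|.
\]
\end{lem}

\begin{proof}
Let $\ell$ be a large constant, and put
\[
G_j(\xi)=\sum_{a=1}^\ell\frac{\theta_j^{a+1}}{a!}K_a\xi^{\otimes a}.
\]
For a unit vector $z\in\cH$, let $\cG_j^z$ be the operator with symbol $\ip z{G_j(\xi)}$, and let $\nu_j^z=\E[\theta_j\ip z{t-\kappa_1}\delta_{\theta_jt}]$. Differentiating the cumulant generating function shows that
\[
\E\big[\theta_j(t-\kappa_1)e^{\theta_j\ip t\xi}\big]\quad\text{and}\quad G_j(\xi)\,\E e^{\theta_j\ip t\xi}
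\]
agree up to order $\ell$ in $\xi$. Apply Lemma \ref{lem:hermite} to $\nu_j^z$ and to $\nu_{\theta_j}$, and use Lemma \ref{lem:cumulant}(a) for the terms of higher order. For a fixed $r<1$ close to $1$, we get
\begin{equation}\label{eq:replace}
\|(\nu_j^z-\cG_j^z\nu_{\theta_j})*\gamma_r\|_1\le C\sqrt N\eps^{\ell+1}.
\end{equation}

Expand $\widetilde H_A$ in an orthonormal basis of $\cH$. Then $\E[\widetilde H_A\delta_Y]$ is a sum of $N^{O(1)}$ terms with coefficients $O(\|B\|)$. Each is a convolution of a derivative of $\gamma_1$, at most $d$ measures $\nu_j^z$ with distinct $j$, and the laws of the other spikes. By \eqref{eq:replace}, we may replace these $\nu_j^z$ by $\cG_j^z\nu_{\theta_j}$, one at a time. The total error is $N^{O(1)}\eps^{\ell+1}\|B\|$, where the exponent $O(1)$ does not depend on $\ell$. For large $\ell$, it is at most $\eps\sigma^{-d}\|B\|$.

By \eqref{eq:multi}, the result of the replacement is a differential operator applied to $P_\bth$. Its symbol is $\ip B{\nabla_z^d\Psi(0,\xi)}$, where
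\[
\Psi(z,\xi)=e^{\ip z{V^{-1}\xi}}\prod_j\big(1+\ip z{V^{-1}G_j(\xi)}\big).
\]
Expand the logarithm of each factor, up to degree $d$ in $z$. The part of $\log\Psi$ that is linear in both $z$ and $\xi$ is $\ip z{V^{-1}(1+S_2K_1)\xi}=\ip z\xi$. Every other term is a constant multiple of
\[
\ip{z^{\otimes s}}{\mathcal M\xi^{\otimes n}},\qquad \mathcal M=S_{n+s}\bigotimes_{l=1}^sV^{-1}K_{a_l},\qquad n=a_1+\dots+a_s\ge2.
\]
We claim that $\|\mathcal M\|_\op\le C\eps$. Note that $S_{n+s}\le CS_2$. If $s=1$, the claim is Lemma \ref{lem:cumulant}(b). If $s\ge2$, that bound absorbs $S_2$ into the first factor, and each other factor has norm $O(\eps^2)$.

So the symbol is $\ip B{\xi^{\otimes d}}$ plus a bounded number of terms $\ip{B'}{\xi^{\otimes n'}}$ with $n'\ge d$, $B'\in(\cH^\circ)^{\otimes n'}$ and $\|B'\|\le C\eps\|B\|$. By Lemma \ref{lem:smooth} and \eqref{eq:V}, each of them contributes at most $C\eps\sigma^{-d}\|B\|$.
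\end{proof}

\subsection{Proof of Theorem \ref{thm:LR}}

By \eqref{eq:Id}, $\delta$ is bounded, so Proposition \ref{prop:evolution} applies. All estimates below are uniform in $u\in[0,1]$. Let $H^{(u)}$ be defined as $H$ in \eqref{eq:H}, with the same coefficient tensors but with the Wick powers of $P_u$. By Lemma \ref{lem:wick}, it is bounded in $L^2(P_u)$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\|\cK(\Delta)P_u-H^{(u)}P_u\|_1\to0.
\end{equation}
For the term $d=1$, this is an exact Gaussian integration by parts, because the component of $Y-\E Y$ in $\cH_0$ is that of $W$. For $d\ge2$, apply Lemma \ref{lem:stein} to $P_u$ with $B=(V_uV^{-1})^{\otimes d}\kappa_d$, so that $A=(V^{-1})^{\otimes d}\kappa_d$. By \eqref{eq:path}, $\|B-\kappa_d\|\le CN^{-1/2}\eps^d$, and Lemma \ref{lem:smooth} lets us replace $B$ by $\kappa_d$. After multiplication by $\Delta_d=O(\tau_d)$, these errors are $O(\eps+N^{-1/2})$.

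It remains to replace $\widetilde H_A$ by $H_A$. For $d=2$ they are equal. For $d\ge3$, Lemma \ref{lem:wick} bounds the cost by $C(\sqrt v/\sigma^2+o(1))|\Delta_d|/\tau_d$, which tends to $0$ by \eqref{eq:cond}. This proves \eqref{eq:step1}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
H-H^{(u)}-uh^2\to0\quad\text{in }L^2(P_u).
\end{equation}
Put $D_a=S_a(\bth_u)-S_a(\bth)$. For admissible $a\le L$, we have $D_a=u\Delta_a+O(1)=O(\tau_a)$. The generating function \eqref{eq:wick} for $P_0$ equals the one for $P_u$ multiplied by $\exp\big(\sum_aD_a\ip{\kappa_a}{z^{\otimes a}}/a!\big)$. Hence the $d$-th term of $H-H^{(u)}$ is
\[
\Delta_dD_dI_d=u\Delta_d^2I_d+O(1/\tau_d),
\]
plus a bounded number of further terms. In each of them, $\Delta_d(V^{-1})^{\otimes d}\kappa_d$ is contracted with $D_{a_1}\kappa_{a_1}\otimes\dots\otimes D_{a_s}\kappa_{a_s}$, where all $a_l<d$, and the remaining $n=d-\sum_la_l$ slots are paired with a Wick power of $P_u$. Such a term vanishes if some $a_l=1$. Otherwise, apply Lemma \ref{lem:cumulant}(c) to the invariant tensor $(V^{-1})^{\otimes a_1}\kappa_{a_1}$, and then Lemma \ref{lem:wick} if $n\ge1$. The $L^2(P_u)$ norm of the term is at most
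\[
C\,\tau_d\,\frac{\eps^d}N\,\sigma^{-n}\prod_l\big(\tau_{a_l}\sigma^{-2a_l}\eps^{a_l}\big)=\frac CN.
\]
This proves \eqref{eq:step2}. In particular, $P_u(|H|>K)\le C/K^2$.

\emph{Step 3.} By \eqref{eq:evolution}, \eqref{eq:step1} and \eqref{eq:step2},
\[
\sup_u\Big\|P_u-P_0-\int_0^u(H-sh^2)P_s\,\dd s\Big\|_1\to0.
\]
The measures $e^{uH-u^2h^2/2}P_0$ solve this equation exactly. On the set $\{|H|\le K\}$ the multiplier is bounded, so Gr\"onwall's inequality gives, for each fixed $K$,
\begin{equation}\label{eq:solution}
\sup_u\big\|\mathbf 1_{|H|\le K}\big(P_u-e^{uH-u^2h^2/2}P_0\big)\big\|_1\to0.
\end{equation}
Since $H$ is tight under $P_0$, the case $u=1$ is the claimed expansion of the log-LR.

Let $\mu$ be a subsequential limit of the law of $H$ under $P_0$. Take total masses in \eqref{eq:solution}, and let first $N\to\infty$ and then $K\to\infty$. We obtain $\int e^{uy}\,\dd\mu(y)=e^{u^2h_*^2/2}$ for all $u\in[0,1]$. A Laplace transform that is finite on an interval determines the measure, so $\mu=\cN(0,h_*^2)$. Contiguity and the value of the smallest error follow from Le Cam's lemmas and the Neyman--Pearson lemma. \qed

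\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We split the data into two independent noisy copies. The high points of the first copy form one cluster for each spike, and the second copy tells which points belong to the same cluster.

For $X\in\cH$ and unit vectors $x,x'$, write
\[
X(x,x')=N^{-1/2}\ip X{x^{\otimes(p-1)}\otimes x'},\qquad X(x)=X(x,x),\qquad u_j=\ip{x_j}x,\qquad u_j'=\ip{x_j}{x'}.
\]
We use standard facts from \cite{Ver18} on nets, Gaussian concentration and Sudakov's inequality. In particular, $W(x,x')$ is bounded by $C$ and is $C$-Lipschitz with probability $1-o(1)$. Constants $C$ do not depend on the small parameter $\eta$, and all statements below hold with probability $1-o(1)$.

Choose $\varphi\in(0,\pi/2)$ with $\vartheta:=\theta\cos\varphi>\theta_c$, and generate an independent standard Gaussian $W'$. Let $Y^{(1)}$ and $Y^{(2)}$ be the projections onto $\cH^\circ$ of $Y\cos\varphi+W'\sin\varphi$ and $Y\sin\varphi-W'\cos\varphi$. Then
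\[
Y^{(1)}=R\cos\varphi+W^{(1)},\qquad Y^{(2)}=R\sin\varphi+W^{(2)},\qquad R=\sum_j\theta_j(t_j-\kappa_1),
\]
with independent noises $W^{(1)},W^{(2)}$. We treat them as standard Gaussians on $\cH$, since their missing components in $\cH_0$ change the values $X(x,x')$ by $o(1)$ uniformly. Put $M=M(\vartheta)$ and $g=M-M(0)$. By (F2), $g>0$.

\emph{Step 1: only a few spikes matter at each point.}
We have $|\ip{x_i}{x_j}|\le N^{-1/3}$ for all $i\ne j$. Hence $\sum_{j\in J}u_j^2\le2$ for every $x$ and every set $J$ of bounded size. We claim that there is $n_0=n_0(\eta)$ with the following property. For all $x,x'$ there is a set $J=J(x,x')$ with $|J|\le n_0$ that contains every $j$ with $|u_j|\ge\eta$, and such that
\begin{equation}\label{eq:few}
\Big|R(x,x')-\theta\sum_{j\in J}u_j^{p-1}u_j'\Big|\le C\eta.
\end{equation}

Take an $\eta/2$-net of the sphere with at most $(6/\eta)^N$ points. Choose $\omega$ with $\omega\eta>2\log(6/\eta)$, and then $\tau<\eta/2$ with $\omega(\theta+1)\tau^{p-2}\le\frac18$. For two net points $x,x'$, let $J=\{j:\max(|u_j|,|u_j'|)>\tau\}$. Near-orthogonality gives $|J|\le4/\tau^2=:n_0$. The independent variables $X_j=\theta_ju_j^{p-1}u_j'\mathbf 1_{j\notin J}$ satisfy $\omega N|X_j|\le N(u_j^2+u_j'^2)/16$. From $e^y\le1+y+y^2e^{|y|}$ and $\E e^{Nu_j^2/4}\le C$, we obtain
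\[
\sum_j\log\E e^{\pm\omega N(X_j-\E X_j)}\le C\omega^2kN^{2-p}=o(N).
\]
So $|\sum_j(X_j-\E X_j)|\le\eta$ for all pairs of net points, by a union bound. The truncation changes each mean by an exponentially small amount, and $|\theta_j-\theta|\le\eta$. This proves \eqref{eq:few} on the net.

In particular, $|R(x)|\le C$ on the net. For small $\eta$, it follows that the injective norm of $N^{-1/2}R$ is at most $C$. Both terms in \eqref{eq:few} are then $C$-Lipschitz for fixed $J$, and the claim follows by passing to the nearest net points.

\emph{Step 2: the high points of $Y^{(1)}$.}
The noise $W^{(1)}$ is independent of the spikes. Consider the unit vectors $z$ that lie in the span of at most $n_0+1$ spikes. They admit a fine net of polynomial size, so Gaussian concentration gives
\begin{equation}\label{eq:max}
\Big|\max_x\big[W^{(1)}(x)+\vartheta\ip xz^p\big]-M\Big|\le\eta\quad\text{for all such }z,\qquad\max_xW^{(1)}(x)\le M-g+\eta.
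\end{equation}
Taking $z$ along the projection of $x$, we get, for all $x$ and all $|J|\le n_0+1$,
\begin{equation}\label{eq:upper}
W^{(1)}(x)+\vartheta\Big(\sum_{j\in J}u_j^2\Big)^{p/2}\le M+2\eta.
\end{equation}

Define $\cT=\{x:Y^{(1)}(x)\ge M-\sqrt\eta\}$. Let $x\in\cT$ and $J=J(x,x)$. By \eqref{eq:few} and \eqref{eq:max}, $\vartheta\sum_{j\in J}u_j^p\ge g/2$. Hence $m:=\max_{j\in J}|u_j|\ge m_*$, for a constant $m_*>0$ independent of $\eta$. Let $j(x)$ attain this maximum. For any index $i$, put $r^2=\sum_{j\in J\cup\{i\}}u_j^2$. By \eqref{eq:few} and \eqref{eq:upper},
\[
r^p\le\sum_{j\in J}u_j^p+C\sqrt\eta\le m^{p-2}r^2+C\sqrt\eta.
\]
Thus $r^2-m^2\le C\sqrt\eta$, and so
\begin{equation}\label{eq:pure}
|u_{j(x)}|\ge m_*,\qquad|u_i|\le C\eta^{1/4}\quad\text{for all }i\ne j(x).
\end{equation}

Every index $j$ occurs as some $j(x)$. Indeed, let $x$ maximize $W^{(1)}(x)+\vartheta u_j^p$. By \eqref{eq:max}, the maximum is at least $M-\eta$ and $\vartheta u_j^p\ge g-2\eta$. In particular $j\in J(x,x)$. By \eqref{eq:upper}, the sum of $|u_i|^p$ over the other $i\in J(x,x)$ is at most $C\eta$. So $Y^{(1)}(x)\ge M-C\eta$. For small $\eta$, this gives $x\in\cT$, and $j(x)=j$ by \eqref{eq:pure}.

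\emph{Step 3: the second noise is small on $\cT$.}
Let $s=\eta^{1/4}$. The tensor $(W^{(1)}+sW^{(2)})/\sqrt{1+s^2}$ is a standard Gaussian independent of the spikes, so it also satisfies \eqref{eq:upper}. With \eqref{eq:few}, this gives
\[
Y^{(1)}(x)+sW^{(2)}(x)\le M+C\eta+Cs^2\qquad\text{for all }x.
\]
Hence $W^{(2)}\le C\eta^{1/4}$ on $\cT$. The set $\cT$ is independent of $W^{(2)}$. By concentration, the conditional expectation of $\sup_\cT W^{(2)}$ given $\cT$ is also at most $C\eta^{1/4}$, when $\cT$ is nonempty.

We have $\|x^{\otimes p}-y^{\otimes p}\|\ge\min_\pm\|x\pm y\|$. By Sudakov's inequality, $\cT$ is therefore covered by $\exp(C\eta^{1/4}N)$ balls of radius $\eta^{1/8}$. A union bound over pairs of centers, and the Lipschitz property, give
\begin{equation}\label{eq:noise}
\sup_{x,x'\in\cT}|W^{(2)}(x,x')|\le C\eta^{1/8}.
\end{equation}

\emph{Step 4: counting.}
For $x,x'\in\cT$, the bounds \eqref{eq:few}, \eqref{eq:pure} and \eqref{eq:noise} give
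\[
Y^{(2)}(x,x')=\theta\sin\varphi\;u_{j(x)}^{p-1}u'_{j(x)}+O(\eta^{1/8}).
\]
For small $\eta$, by \eqref{eq:pure}, the relation $|Y^{(2)}(x,x')|\ge\frac12\theta m_*^p\sin\varphi$ holds if and only if $j(x)=j(x')$. It is then an equivalence relation on $\cT$ with exactly $k$ classes. We let $\hat k$ be the number of its classes, and $\hat k=0$ if it is not an equivalence relation. \qed

\end{document}
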